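\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{A Short Proof of the Throughput-Optimality of MW-UCB\\
in Non-Stationary Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wireless scheduler must often learn the rates of its links while those
rates change. Nguyen and Modiano proposed MW-UCB, a combination of
Max-Weight and sliding-window upper confidence bounds, and proved it
throughput-optimal when the mean service rates have sub-linear variation.
We give a short, self-contained proof of their theorem. We run MW-UCB and a
stabilizing policy on the same sample path and use the squared distance
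between their queue vectors as a Lyapunov function. The arrivals cancel, and
one single-slot inequality replaces the traffic shedding, the imaginary
system and the window-based region of the original argument. The proof
recovers the original queue bound. It also covers the whole stability region
of the policies that know the statistics, where the original theorem covers
inner approximations of that region.
\end{abstract}

\section{Introduction}

Links in a wireless network interfere with each other, so a scheduler has to
choose which of them transmit in each slot. The Max-Weight policy \cite{TE}
makes this choice from the queue lengths and the service rates. In practice
the rates may be \emph{unknown}, \emph{non-stationary}, and
\emph{observable} only on links that have been activated. The scheduler must
then learn them while it keeps the queues stable.

For stationary channels, Stahlbuhk, Shrader and Modiano \cite{SSM} freeze
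the queue lengths over a frame and run an upper confidence bound (UCB)
algorithm inside it. Yang, Srikant and Ying \cite{YSY} and Huang, Golubchik
and Huang \cite{HGH} allow changing rates, provided that service can exceed
arrivals by a margin over windows of time. Liang and Modiano \cite{LM1,LM2}
ask only that some reference policy have sub-linear backlog, but their
controller sees the current network state. Their analysis reduces this
condition to a window condition.

The subject of this paper is the main theorem of Nguyen and Modiano
\cite[Theorem 3]{NM}. It says that their algorithm MW-UCB has expected
backlog $o(T)$ whenever a policy that knows the statistics has expected
backlog $O(T^\beta)$ with $\beta<1$. Their proof, the only one we know,
extends the reduction of \cite{LM1}. It sheds traffic until a window
condition holds with slack, bounds a multi-slot drift in an imaginary system
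fed by the remaining traffic, and transfers both queue lengths and regrets
between the two systems. This takes nine lemmas, one of which rests on the
proof of a bandit theorem of Chen et al.\ \cite{CWZZ}.

We show that the reduction can be dropped. Our contributions are the
following.
\begin{itemize}
\item We bound the backlog of MW-UCB directly by the backlog of any other
policy and the regret of learning (Lemma~\ref{lem:compare}). This is the
entire queueing argument. It needs no slack and no positive lower bound on
the service rates.
\item Together with an elementary regret bound (Lemma~\ref{lem:regret}),
this proves the theorem and its rate. Hoeffding's lemma is the only result
we quote.
\item The same proof covers every reference backlog of order $o(T)$. It also
gives a single policy, with no parameter to tune, that attains the full
idealized stability region (Corollary~\ref{cor:region}).
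\end{itemize}

The tools have precedents. Tracking the squared distance to a comparator
through a projection is the usual analysis of projected gradient methods
(see, e.g., \cite{Zin}). Max-Weight fluid trajectories are known to be
non-expansive in Euclidean distance \cite{Sub,STG}. Our step is to take the
queue process of the reference policy as the comparator. We claim no novelty
for Lemma~\ref{lem:regret}: it is the standard sliding-window argument
\cite{GM,CSZ,CWZZ}, written out in full for the index of MW-UCB.

Section~\ref{sec:model} gives the model and Section~\ref{sec:stability} the
notion of stability, both from \cite{NM}. Section~\ref{sec:main} recalls the
algorithm and proves the theorem, and Section~\ref{sec:conclusion}
concludes. The two lemmas are proved in Appendices~\ref{app:regret}
and~\ref{app:compare}.

\section{Preliminaries and Problem Formulation}\label{sec:model}

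\subsection{Network Model}

The network has a set $E$ of $m$ links and an arbitrary nonempty set
$\M\subseteq\{0,1\}^E$ of feasible activations. In slot $t=0,1,\dots$, link
$e$ has arrivals $a_e(t)\in[0,A_{\max}]$ and capacity
$\theta_e(t)\in[0,\mu_{\max}]$, with means $\lambda_e(t)$ and $\mu_e(t)$.
The pairs of vectors $(a(t),\theta(t))$ are independent across slots. The
scheduler picks $x(t)\in\M$ before seeing them. The queues start empty and
obey
\begin{equation}\label{eq:queue}
Q_e(t+1)=\big(Q_e(t)+a_e(t)-x_e(t)\theta_e(t)\big)^+ .
\end{equation}

We measure traffic in a unit for which $\mu_e(t)\le1$. Dividing arrivals and
capacities by $\mu_{\max}$ always achieves this, and only rescales the
queues. The normalization is implicit in \cite{NM}: the algorithm truncates
its indices at $1$, and the bandit theorem used there \cite{CWZZ} concerns
outcomes in $[0,1]$. Appendix~\ref{app:units} shows that the truncated
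algorithm can be unstable without it.

\subsection{Policy Space and Notations}

An \emph{admissible} policy chooses $x(t)$ from the past arrivals, its past
decisions, and the past capacities of the links it activated. An
\emph{idealized} policy may also use the means $\lambda(t)$ and $\mu(t)$.
The two classes are denoted by $\Pi\subseteq\Pi_s$. A superscript $\pi$
marks quantities under policy $\pi$, and quantities without a superscript
belong to MW-UCB. Any randomization in a policy is independent of the
arrivals and capacities.

Put $B=\max\{A_{\max},\mu_{\max}\}$, so that a queue changes by at most $B$
per slot. Logarithms are natural unless a base is shown. Hoeffding's lemma
\cite{Hoe} states that a random variable $Y\in[0,c]$ satisfies
\begin{equation}\label{eq:hoeffding}
\E\exp\big(\eta(Y-\E Y)\big)\le\exp(\eta^2c^2/8)
\qquad\text{for all }\eta\in\mathbb{R}.
\end{equation}

\section{Notion of Stability for Non-Stationary Networks}
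\label{sec:stability}

\subsection{Assumption on Non-Stationary Dynamics}

For $t_1\le t_2$, let
$\gamma(t_1,t_2)=\sum_{t=t_1+1}^{t_2}\|\mu(t)-\mu(t-1)\|_\infty$.

\begin{assumption}\label{ass:variation}
There are constants $C$ and $\alpha\in[0,1)$ such that
$\gamma(t_1,t_2)\le C(t_2-t_1)^\alpha$ whenever $t_1<t_2$.
\end{assumption}

\subsection{Performance Metrics and Throughput-Optimality}

Let $Q_T^\pi=\E\|Q^\pi(T)\|_1$ be the expected backlog at time $T$. The
network is \emph{mean rate stable} under $\pi$ if $Q_T^\pi=o(T)$. The
stability region, the idealized region and its approximations are
\begin{align*}
\Lambda&=\big\{\{\lambda(t)\}: Q_T^\pi=o(T)\text{ for some }\pi\in\Pi\big\},\\
\Lambda_s&=\big\{\{\lambda(t)\}: Q_T^\pi=o(T)\text{ for some }\pi\in\Pi_s\big\},\\
\Lambda_s(\beta)&=\big\{\{\lambda(t)\}: Q_T^\pi=O(T^\beta)
  \text{ for some }\pi\in\Pi_s\big\}.
\end{align*}
Clearly $\Lambda\subseteq\Lambda_s$, and
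$\Lambda_s(\beta)\subseteq\Lambda_s$ when $\beta<1$.

\begin{definition}[Throughput-Optimality \cite{NM}]
An admissible policy is throughput-optimal if, for each $\beta\in[0,1)$, it
achieves mean rate stability on all of $\Lambda_s(\beta)$.
\end{definition}

In \cite{NM} the parameters of MW-UCB depend on $\alpha$, $\beta$ and the
horizon $T$, and $Q_T$ refers to the run tuned for that horizon.
Theorem~\ref{thm:main} is read in the same way.
Corollary~\ref{cor:region} removes all three dependencies.

\section{Scheduling with Non-Stationary and Unknown Channel Statistics}
\label{sec:main}

\subsection{The MW-UCB Algorithm}

MW-UCB \cite{NM} has a frame length $\tau\ge3$ and a window size
$1\le d\le\tau$. Time is cut into frames of $\tau$ slots. For a slot $t$ in
the frame that starts at slot $f$, the window is
$I(t)=\{s:\max\{f,t-d\}\le s<t\}$, and
\[
w_e(t)=\frac{Q_e(f)}{\|Q(f)\|_\infty},\qquad
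N_e(t)=\sum_{s\in I(t)}x_e(s),\qquad
\hat\mu_e(t)=\frac{\sum_{s\in I(t)}x_e(s)\theta_e(s)}{N_e(t)},
\]
with $0/0=0$. The index of link $e$ is
\[
\bar W_e(t)=\min\{w_e(t)\hat\mu_e(t)+\rho_e(t),\,1\},\qquad
\rho_e(t)=\sqrt{\frac{3\log\tau}{2N_e(t)}},
\]
where $\rho_e(t)=\infty$ if $N_e(t)=0$. The schedule $x(t)$ is any maximizer
of $\sum_e\bar W_e(t)x_e$ over $x\in\M$.

The regret in slot $t$ is the weight lost by not knowing $\mu(t)$:
\begin{equation}\label{eq:regret}
r(t)=\max_{x\in\M}\sum_{e\in E}w_e(t)\mu_e(t)\big(x_e-x_e(t)\big)\in[0,m].
\end{equation}
Its average over a frame is bounded by the next lemma, which is proved in
Appendix~\ref{app:regret}.

\begin{lemma}\label{lem:regret}
Under Assumption~\ref{ass:variation}, every frame $F$ satisfies
$\sum_{t\in F}\E\,r(t)\le\tau\,\varepsilon(\tau,d)$, where
\[
\varepsilon(\tau,d)=12m\sqrt{\frac{\log\tau}{d}}+2mC\,d\,\tau^{\alpha-1}
+2m^2(1+\log_2\tau)\,\tau^{-3/(2\mu_{\max}^2)}.
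\]
\end{lemma}

\subsection{Throughput-Optimality and Stability Results}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:variation} hold. Run MW-UCB with any $\tau=\tau(T)$
such that $\tau\to\infty$ and $\tau=o(T)$, and with
$d=\Theta(\tau^{2(1-\alpha)/3})$. Then $Q_T=o(T)$ for every
$\{\lambda(t)\}\in\Lambda_s$. In particular, MW-UCB is throughput-optimal.
\end{theorem}

\begin{proof}
Take $\pi\in\Pi_s$ with $Q_t^\pi=o(t)$. We compare MW-UCB with $\pi$ through
the following lemma, which is proved in Appendix~\ref{app:compare}.

\begin{lemma}\label{lem:compare}
For every $\pi\in\Pi_s$ and every $T$,
\[
Q_T\le Q_T^\pi+\sqrt m\,\Big(mB(B+2\tau)T+2\sum_{t<T}Q_t^\pi
+2BT\sum_{t<T}\E\,r(t)\Big)^{1/2}.
\]
\end{lemma}

For large $T$, the first $T$ slots are covered by at most $2T/\tau$ frames.
Since $r(t)\ge0$, Lemma~\ref{lem:regret} gives
$\sum_{t<T}\E\,r(t)\le2T\varepsilon(\tau,d)$. Therefore
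\begin{equation}\label{eq:final}
Q_T\le Q_T^\pi+O\bigg(\sqrt{T\tau}+\Big(\sum_{t<T}Q_t^\pi\Big)^{1/2}
+T\sqrt{\varepsilon(\tau,d)}\bigg).
\end{equation}
Each term is $o(T)$, because $Q_t^\pi=o(t)$, $\tau=o(T)$, and our choice of
$d$ makes $\varepsilon(\tau,d)\to0$.
\end{proof}

The explicit rate of \cite{NM} also follows. With capacities scaled to
$[0,1]$, we have
$\varepsilon(\tau,d)=O(\sqrt{\log\tau}\;\tau^{-(1-\alpha)/3})$. For
$\{\lambda(t)\}\in\Lambda_s(\beta)$ and the frame length
$\tau=\lceil T^{(1+\beta)/2}\rceil$ of \cite{NM}, the bound \eqref{eq:final}
becomes
\[
Q_T=O\Big(T^{(1+\beta)/2}+T^{(3+\beta)/4}
+(\log T)^{1/4}\,T^{1-(1+\beta)(1-\alpha)/12}\Big).
\]
This is the bound obtained there, with $(\log T)^{1/4}$ in place of
$(\log T)^{1/2}$.

Letting the frames grow sharpens the inclusions
$\Lambda_s(\beta)\subseteq\Lambda\subseteq\Lambda_s$ of
\cite[Theorem 1]{NM} to an equality. The proof is in
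Appendix~\ref{app:region}.

\begin{corollary}\label{cor:region}
Let Assumption~\ref{ass:variation} hold. Run MW-UCB on successive frames of
lengths $\ell=3,4,5,\dots$, using $\tau=\ell$ and
$d=\lceil(\log\ell)^2\rceil$ in the frame of length $\ell$. This policy is
mean rate stable on all of $\Lambda_s$. Hence $\Lambda=\Lambda_s$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The throughput-optimality of MW-UCB follows from two facts. Its average
regret vanishes, and a vanishing average regret keeps its queues within
expected distance $o(T)$ of those of any stabilizing policy. The second fact
uses nothing about the learning rule. It therefore applies to any other
learner with vanishing average regret for the frozen queue weights.

\appendix

\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Let $F=\{f,\dots,f+\tau-1\}$.

\paragraph{Concentration.}
Fix $t\in F$ and $e\in E$. Put $N=N_e(t)$ and
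$S=\sum_{s\in I(t)}x_e(s)(\theta_e(s)-\mu_e(s))$. The capacity $\theta_e(s)$
is independent of the history up to and including the choice of
$x_e(s)\in\{0,1\}$. Applying \eqref{eq:hoeffding} conditionally, one slot at
a time, gives $\E\exp(\eta S-\eta^2\mu_{\max}^2N/8)\le1$. For $u,n>0$,
Markov's inequality with $\eta=\pm4u/(n\mu_{\max}^2)$ then yields
\[
\Pr\big(|S|\ge u,\ N\le n\big)\le2\exp\big(-2u^2/(n\mu_{\max}^2)\big).
\]
Use this with $n=2^{k+1}$ and $u^2=\frac32\,2^k\log\tau$ on each range
$2^k\le N<2^{k+1}$, where $0\le k\le\log_2\tau$. We obtain
\[
\Pr\big(N\ge1,\ |S|>N\rho_e(t)\big)\le
p:=2(1+\log_2\tau)\,\tau^{-3/(2\mu_{\max}^2)}.
\]
Call slot $t$ \emph{bad} if this event occurs for some link, and \emph{good}
otherwise. Since $r(t)\le m$, the bad slots contribute at most $\tau m^2p$
to the expected regret of the frame.

\paragraph{Optimism.}
Let $t$ be good and put $v(t)=\gamma(\max\{f,t-d\},t)$, so that
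$|\mu_e(s)-\mu_e(t)|\le v(t)$ for $s\in I(t)$. Omitting the argument $t$, we
have $|\hat\mu_e-\mu_e|\le\rho_e+v$. As $w_e$ and $\mu_e$ lie in $[0,1]$, it
follows that
\[
-v\le\bar W_e-w_e\mu_e\le\min\{2\rho_e,1\}+v .
\]
This also holds if $N_e=0$, when $\bar W_e=1$. By the choice of $x(t)$, we
have $\sum_e\bar W_e\,(x_e-x_e(t))\le0$ for all $x\in\M$. Subtracting this
sum from the one in \eqref{eq:regret} gives
\begin{equation}\label{eq:good}
r(t)\le2m\,v(t)+\sum_{e\in E}x_e(t)\min\{2\rho_e(t),1\}.
\end{equation}

\paragraph{Summation.}
Each increment $\|\mu(s)-\mu(s-1)\|_\infty$ appears in $v(t)$ for at most
$d$ slots $t$. Hence
$\sum_{t\in F}v(t)\le d\,\gamma(f,f+\tau)\le Cd\tau^\alpha$.

For the last term of \eqref{eq:good}, cut $F$ into at most $2\tau/d$ blocks
of at most $d$ consecutive slots. When link $e$ is activated for the
$(k+1)$-th time in a block, its previous $k$ activations lie in the window,
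so $N_e(t)\ge k$. Each link therefore contributes at most
\[
1+\sum_{k=1}^{d-1}\sqrt{\frac{6\log\tau}{k}}
\le1+2\sqrt{6d\log\tau}\le6\sqrt{d\log\tau}
\]
per block. Adding the three contributions,
\[
\sum_{t\in F}\E\,r(t)\le
12m\tau\sqrt{\frac{\log\tau}{d}}+2mCd\tau^\alpha+\tau m^2p
=\tau\,\varepsilon(\tau,d).
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

Run MW-UCB and $\pi$ on the same arrivals and capacities, each with its own
queues and observations, and let $D(t)=Q(t)-Q^\pi(t)$. The map
$y\mapsto y^+$ is $1$-Lipschitz, so the arrivals in \eqref{eq:queue} cancel:
\[
|D_e(t+1)|\le\big|D_e(t)+\theta_e(t)\big(x_e^\pi(t)-x_e(t)\big)\big|.
\]
Put $g_e(t)=\mu_e(t)(x_e^\pi(t)-x_e(t))\in[-1,1]$. Square, sum over $e$, and
use that $\theta(t)$ is independent of $(D(t),x(t),x^\pi(t))$:
\begin{equation}\label{eq:drift}
\E\|D(t+1)\|_2^2\le\E\|D(t)\|_2^2+mB^2+2\,\E\langle D(t),g(t)\rangle .
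\end{equation}
If $t<T$ lies in the frame that starts at $f$, then
\begin{align*}
\langle D(t),g(t)\rangle
&=\langle Q(f),g(t)\rangle+\langle Q(t)-Q(f),g(t)\rangle
  -\langle Q^\pi(t),g(t)\rangle\\
&\le BT\,r(t)+mB\tau+\|Q^\pi(t)\|_1 .
\end{align*}
For the first term we used \eqref{eq:regret} with $x=x^\pi(t)$, together
with $\|Q(f)\|_\infty\le BT$. For the second we used $t-f\le\tau$. Summing
\eqref{eq:drift} over $t<T$, with $D(0)=0$, gives
\[
\E\|D(T)\|_2^2\le mB(B+2\tau)T+2\sum_{t<T}Q_t^\pi+2BT\sum_{t<T}\E\,r(t).
\]
Finally, $Q_T-Q_T^\pi\le\E\|D(T)\|_1\le(m\,\E\|D(T)\|_2^2)^{1/2}$ by the
Cauchy--Schwarz inequality. \qed

\section{Proof of Corollary~\ref{cor:region}}\label{app:region}

The frames that start before $T$ have lengths at most $L=O(\sqrt T)$, and
total length at most $T+L$. The proof of Lemma~\ref{lem:regret} concerns a
single frame, so it applies to each of them. For every $\alpha<1$ we have
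$\varepsilon(\ell,\lceil(\log\ell)^2\rceil)\to0$ as $\ell\to\infty$. Hence
$\sum_{t<T}\E\,r(t)=o(T)$.

The proof of Lemma~\ref{lem:compare} uses $\tau$ only as a bound on $t-f$,
so that lemma holds with $L$ in place of $\tau$. Taking $\pi\in\Pi_s$ with
$Q_t^\pi=o(t)$ gives $Q_T=o(T)$. The policy is admissible, so
$\Lambda_s\subseteq\Lambda$. \qed

\section{Necessity of the Normalization}\label{app:units}

This example is not used in the proofs. It shows that MW-UCB, with indices
truncated at $1$ and the parameters of \cite{NM}, can be unstable if the
mean rates exceed $1$.

Take two links, of which only one can be active, with $a(t)=(2,2)$ in every
slot. For $k=1,2,\dots$, round $k$ has $k$ slots with $\theta=(4,1)$
followed by $k$ slots with $\theta=(1,4)$. Any $n$ consecutive slots contain
$O(\sqrt n)$ changes, so Assumption~\ref{ass:variation} holds with
$\alpha=1/2$. Always serving the faster link keeps each queue at most $2k$
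during round $k$, so the arrivals lie in $\Lambda_s(1/2)$.

Run MW-UCB without rescaling, with $\tau=\lceil T^{3/4}\rceil$. In each
frame, break ties in favor of a fixed link whose queue is longest at the
start of the frame. After the first frame this link has $w_e=1$, and either
$N_e=0$ or $\hat\mu_e\ge1$. Its index is thus always $1$, and it is served
for the whole frame. A fixed link has average capacity $5/2$ over each
round, so such a frame offers $\frac52\tau+O(\sqrt T)$ units of service. The
total service by time $T$ is $\frac52T+o(T)$, against $4T$ arrivals. Hence
$Q_T\ge\frac32T-o(T)$.

\end{document}
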